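\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{LEMMA}[section]
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{algorithm}{ALGORITHM}[section]
\newtheorem{example}{EXAMPLE}[section]

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill $\Box$\par\medskip}
\newcommand{\nt}{\noindent}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rms}{{\rm rms}}

\title{On the Mode-Independent Cost of Solving the Continuous Coupled Algebraic Riccati Equation by Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Each sweep of the regular or accelerated Riccati iteration method for the continuous coupled algebraic Riccati equation treats all $N$ modes, and $N$ can be exponentially large. We show that a prescribed component of the stabilizing solution can be computed at a cost independent of $N$, and we determine how this cost grows. Suppose that the coefficients are normalized, and that one can look up the coefficients of a mode and draw a random successor of it. Suppose also that a known number $\kappa$ bounds the order of the matrices, the norm of the stabilizing solution, and the norm of the inverse of the linearized equation. Then, in exact arithmetic, a randomized algorithm attains accuracy $\eps$ with probability at least $3/4$ at cost $\kappa^{O(\log \kappa)}\eps^{-2}\log(2/\eps)$. It needs no stabilizing initial guess and allows any coupling pattern. Conversely, for large $\kappa$, every algorithm that works for all $N$ needs $\kappa^{\Omega(\log \kappa)}\eps^{-2}$ queries, on equations whose order is a small power of $\kappa$. By comparison, coupled Lyapunov equations have cost polynomial in $\kappa$, while deterministic methods must inspect a number of modes exponential in $\kappa$.
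\end{abstract}

\nt {\bf Keywords}: continuous coupled algebraic Riccati equation, Markovian jump linear system, Riccati iteration method, Monte Carlo method, analytic continuation, query complexity

\nt {\bf AMS Subject Classification}: 15A24, 65C05, 65F45, 65Y20, 93E20

\section{Introduction}
\label{intro}

Matrices below are real unless stated otherwise. For a complex matrix $X$, we write $X^T$ for its transpose, $X^*$ for its conjugate transpose, and $\re X=(X+X^*)/2$. Symmetric always means $X^T=X$, while $\succeq$ and $\succ$ refer to the usual ordering of Hermitian matrices. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle N \rangle=\{1,\ldots,N\}$. For tuples $X=(X_1,\ldots,X_N)$, products and inequalities are taken componentwise, and $\|X\|=\max_i\|X_i\|$. All constants implied by $O(\cdot)$ are absolute.

Our subject is the continuous coupled algebraic Riccati equation, or CCARE,
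\be
\label{ccare}
{\cal R}_i(X)=A_i^TX_i+X_iA_i-X_iS_iX_i+\Pi_i(X)+Q_i=0, \quad i \in \langle N \rangle,
\ee
where the matrices have order $n$, $S_i \succeq 0$, $Q_i \succeq 0$, and
$$\Pi_i(X)=\sum_{j \ne i}\delta_{i,j}X_j, \qquad \delta_{i,j} \ge 0, \qquad d_i=\sum_{j \ne i}\delta_{i,j}>0.$$
The indices $i$ are called modes. Dividing (\ref{ccare}) by a constant does not change its solutions, so we adopt the normalization
\be
\label{normal}
\|A_i\|,\ \|S_i\|,\ \|Q_i\|,\ d_i \le 1, \quad i \in \langle N \rangle.
\ee

The CCARE governs the quadratic control of Markovian jump linear systems \cite{CosFraTod13}. A basic way to solve it is the Riccati iteration method \cite{CosVal04}, which, with zero shifts, reads
\be
\label{iter}
A_i^TX_i^{(k+1)}+X_i^{(k+1)}A_i-X_i^{(k+1)}S_iX_i^{(k+1)}+\Pi_i(X^{(k)})+Q_i=0, \quad i \in \langle N \rangle.
\ee
Ivanov \cite{Iva08} proposed an accelerated version that uses each updated component at once. Rajasingam and Xu \cite{RajXu17} proved that, from suitable initial values, it converges monotonically and never lags behind the regular version.

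Both methods solve $N$ Riccati equations per sweep. Lyapunov iterations \cite{Guo13}, Newton's method \cite{DamHin01}, and recent schemes for stochastic Riccati equations \cite{HuaKuoLiLin24} and scenario trees \cite{Sou26} also work on the whole unknown. This is a serious limitation. A plant with one hundred parts that fail and get repaired has $2^{100}$ modes, so not even one sweep can be completed. Yet its mode process is easy to simulate, and the optimal feedback at any moment uses only the component $X_i$ of the current mode.

Accordingly, we access (\ref{ccare}) through queries. A {\it query} at mode $i$ returns $A_i$, $S_i$, $Q_i$, $d_i$, and a fresh random mode $J$ with $\Pr(J=j)=\delta_{i,j}/d_i$. The {\it cost} of a computation is the number of queries, exact arithmetic operations, square roots, comparisons, and uniform random numbers it uses. Numerical constants depending only on the parameters $\kappa$ and $\eps$ below count as part of the algorithm. An {\it $\eps$-estimator of cost $T$} for a tuple $X$ is a randomized procedure which, given any mode $i$, always stops at cost at most $T$ and returns a symmetric, possibly complex, matrix that is within $\eps$ of $X_i$ with probability at least $3/4$.

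Some control of the conditioning is necessary, since otherwise a single rarely visited mode can decide the answer. For $\kappa \ge 2$, let ${\cal C}(\kappa)$ be the class of equations (\ref{ccare}), with any $N$, that satisfy (\ref{normal}), have order $n \le \kappa$, and admit a solution $X^+$ and a tuple $P$ such that
\be
\label{class}
\begin{array}{c}
0 \preceq X_i^+ \preceq \kappa I, \qquad 0 \prec P_i \preceq \kappa I,\\[4pt]
(A_i-S_iX_i^+)^TP_i+P_i(A_i-S_iX_i^+)+\Pi_i(P) \preceq -I, \quad i \in \langle N \rangle.
\end{array}
\ee
The existence of $P$ says that $X^+$ is the mean square stabilizing solution, which is unique. The least possible $\|P\|$ is the norm of the inverse of the derivative of $\cal R$ at $X^+$. Thus $\kappa$ plays the role of a condition number. We consider two questions.
\begin{itemize}
\item[]{\underline{Question 1}: Can $X_i^+$ be computed on ${\cal C}(\kappa)$ at a cost that is independent of $N$ and subexponential in $\kappa$?}
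\item[]{\underline{Question 2}: What is the least possible cost? In particular, is it polynomial in $\kappa$?}
\end{itemize}

We prove in Theorem \ref{main} that cost
$$\kappa^{O(\log \kappa)}\,\eps^{-2}\log(2/\eps)$$
suffices, and in Theorem \ref{lower} that $\kappa^{\Omega(\log \kappa)}\eps^{-2}$ queries are necessary when $\kappa$ is large. This settles both questions, up to the constant in the exponent and the factor $\log(2/\eps)$. The lower bound lets $n$ grow with $\kappa$, and we do not determine the optimal cost for fixed $n$.

The closest earlier work concerns general Bellman equations. The sparse sampling method of Kearns, Mansour, and Ng \cite{KeaManNg02} has cost independent of the number of states but exponential in the horizon, whose role is played here by $\kappa$. Later methods improve the dependence on $\eps$. Grill et al.\ \cite{Gri19} obtain essentially $\eps^{-4}$ for smoothed problems. Beck et al.\ \cite{Bec23} obtain $\eps^{-c}$, where $c$ may become arbitrarily large as the discount factor tends to one. \c{S}en, Hu, and Kuhn \cite{SenHuKuh26} obtain $\eps^{-2}$ for a fixed number of stages under regularity conditions. These methods nest one level of sampling per stage or per fixed point step, whereas our continuation uses only $O(\log \kappa)$ levels. We know of no earlier bound for (\ref{ccare}) that is both independent of $N$ and subexponential in $\kappa$.

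Several ingredients are borrowed. Particle splitting goes back to \cite{KahHar51}, branching estimators for polynomial nonlinearities appear in \cite{HenTanTou14}, and extrapolation of analytic functions from inexact samples is studied in \cite{DemTow19}. The lower bound uses Aaronson's Forrelation problem \cite{Aar10}, in the extremal form for which Girish and Servedio \cite{GirSer25} built hard instances from bent functions. We compose it recursively in the manner of \cite{BerVaz97, ZhaKimHas11}, and its encoding by quadratic forms is modeled on span programs \cite{ReiSpa12}.

\section{Riccati Iteration with Complex Coefficients}
\label{family}

In this section we connect (\ref{ccare}) analytically to an equation whose solution is known. Consider
\be
\label{gen}
{\cal F}_i(X)=A_i^TX_i+X_iA_i-X_iG_iX_i+\Pi_i(X)+H_i=0, \quad i \in \langle N \rangle,
\ee
where $A_i$ and $\Pi_i$ are as before, and $G_i$, $H_i$ are complex symmetric. For symmetric tuples $Y$ and $E$,
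\be
\label{expand}
{\cal F}(Y+E)={\cal F}(Y)+{\cal L}_Y(E)-EGE,
\ee
where ${\cal L}_Y(E)=(A-GY)^TE+E(A-GY)+\Pi(E)$.

We need four preparatory results. The first is a special case of the monotone convergence theorem for (\ref{iter}).

\begin{lemma}{\rm (\cite[Theorem 2.3]{RajXu17})}
\label{mono}
If $S_i \succ 0$ and $Q_i \succ 0$ for all $i$, then the stabilizing solutions $X_i^{(k)}$ generated by (\ref{iter}) from $X^{(0)}=0$ are increasing in $k$ and bounded above.
\end{lemma}

The cited theorem asks for stabilizability, detectability, and a tuple $\hat X \succeq 0$ with ${\cal R}(\hat X) \preceq 0$ and all $A_i-S_i\hat X_i$ stable. Here the first two conditions are automatic, and a large multiple of $I$ serves as $\hat X_i$. The normalization (\ref{normal}) is not needed. The second result is a standard comparison principle.

\begin{lemma}
\label{comp}
Let $G \succeq 0$ and $H \succ 0$ be real. If $Y$, $Z$ are real symmetric, $Y \succeq 0$, and ${\cal F}(Y) \preceq 0 \preceq {\cal F}(Z)$, then $Y \succ 0$ and $Z \preceq Y$. This also holds for a single equation with $\Pi=0$.
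\end{lemma}
\bp
Any $V \succeq 0$ with ${\cal L}_Y(V) \prec 0$ is positive definite, because $V_iv=0$ gives $v^T{\cal L}_Y(V)_iv=v^T\Pi_i(V)v \ge 0$. This applies to $Y$, since ${\cal L}_Y(Y)={\cal F}(Y)-H-YGY \prec 0$.

By (\ref{expand}), ${\cal L}_Y(Z-Y) \succeq 0$. Let $t$ be the least number with $Z-Y \preceq tY$. If $t>0$, the same observation gives $tY-(Z-Y) \succ 0$, contradicting minimality.
\ep

The third result adapts the usual invariant subspace argument \cite{LanRod95} to complex symmetric data.

\begin{lemma}
\label{single}
Let $A$ be a real matrix, and let $G$, $H$ be complex symmetric matrices with $\re G \succ 0$ and $\re H \succ 0$. Then $A^TX+XA-XGX+H=0$ has a unique solution for which $A-GX$ is stable. It is symmetric, satisfies $\re X \succ 0$, and depends holomorphically on $(G,H)$.
\end{lemma}
\bp
Along every nonzero solution of $\dot x=Ax-Gy$, $\dot y=-Hx-A^Ty$,
$$\frac{d}{dt}\re(x^*y)=-x^*(\re H)x-y^*(\re G)y<0.$$
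Hence this system has no eigenvalue on the imaginary axis. The form $\re(x^*y)$ is positive definite on its stable subspace and negative definite on its antistable subspace. Both subspaces meet $\{x=0\}$ trivially, so both have dimension $n$. The stable one is therefore a graph $y=Xx$ with $\re X \succ 0$.

A graph is the stable subspace exactly when $X$ solves the equation and $A-GX$ is stable. For two trajectories, $x_1^Ty_2-y_1^Tx_2$ is constant. It thus vanishes on the stable subspace, which gives $X^T=X$. Finally, the spectral projection onto that subspace is holomorphic in $(G,H)$.
\ep

The last one collects the classical inequalities of Carath\'eodory and Harnack.

\begin{lemma}
\label{herg}
Let the matrix function $V(z)=\sum_{k \ge 0}\Gamma_kz^k$ be holomorphic for $|z|<1$, with $\re V(z) \succeq 0$ and $\Gamma_0$ Hermitian. Then
$$\|\Gamma_k\| \le 2\|\Gamma_0\|, \qquad \|V(z)\| \le \frac{1+|z|}{1-|z|}\|\Gamma_0\|, \qquad \re V(z) \succeq \frac{1-|z|}{1+|z|}\Gamma_0.$$
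\end{lemma}
\bp
The Riesz--Herglotz formula, applied to each $v^*V(z)v$ and polarized, gives $V(z)=\int_{|\zeta|=1}\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)$, where $\mu$ is a positive semidefinite matrix measure of total mass $\Gamma_0$. The three bounds follow from the corresponding bounds on the kernel.
\ep

We now define the family of equations. Put $D_i=I-\frac18{\cal R}_i(I,\ldots,I)$. By (\ref{normal}), $\frac12I \preceq D_i \preceq 2I$. For $|z|<1$, let
\be
\label{path}
w=8\,\frac{1-z}{1+z}, \qquad G_i=S_i+wI, \qquad H_i=Q_i+wD_i.
\ee
One query at $i$ supplies these coefficients for every $z$. At $z=0$, the tuple $(I,\ldots,I)$ solves (\ref{gen}), and as $z \to 1$ we recover (\ref{ccare}).

For $K \ge 2$, call a symmetric solution $X$ of (\ref{gen}) {\it $K$-regular} if $n, \|G\|, \|X\| \le K$ and there is a Hermitian tuple $P$ with
\be
\label{regular}
0 \prec P \preceq KI, \qquad (A-GX)^*P+P(A-GX)+\Pi(P) \preceq -I.
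\ee
In particular, $X^+$ is a $\kappa$-regular solution of (\ref{ccare}).

\begin{theorem}
\label{analytic}
Let (\ref{ccare}) belong to ${\cal C}(\kappa)$. With the coefficients (\ref{path}), equation (\ref{gen}) has a symmetric solution $X(z)$, holomorphic for $|z|<1$, with the following properties.
\begin{itemize}
\item[(i)]{$X_i(0)=I$ and $\re X_i(z) \succ 0$ for all $i$ and $z$.}
\item[(ii)]{If $0<\tau \le \min\{1/17,1/\kappa\}$ and $|z| \le 1-\tau$, then $X(z)$ is $\tau^{-2}$-regular.}
\item[(iii)]{If $z$ is real and $w \le 1/(4\kappa^4)$, then $\|X(z)-X^+\| \le 2\kappa^3w$.}
\end{itemize}
\end{theorem}
\bp
Run (\ref{iter}) from zero with $G$, $H$ in place of $S$, $Q$. Since $\re w>0$, Lemma \ref{single} shows inductively that the iterates $X^{(k)}(z)$ are well defined, holomorphic, and symmetric, with $\re X^{(k)}(z) \succeq 0$. For real $z$ they are real, and they converge by Lemma \ref{mono}. In particular they are Hermitian and bounded at $z=0$, so they are locally uniformly bounded by Lemma \ref{herg}. By Vitali's theorem they converge on the whole disk to a holomorphic solution $X(z)$. Lemma \ref{comp}, applied in both directions, gives $X_i(0)=I$. Lemma \ref{herg} then completes (i).

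For $|z| \le 1-\tau$ we have $\|G\| \le 17/\tau$, $\re w \ge 4\tau$, and $\|X(z)\| \le 2/\tau$. With $F=A-GX$, equation (\ref{gen}) can be written as
$$F^*X+XF+\Pi(X)=-H-X^*G^*X.$$
Taking Hermitian parts gives
$$F^*(\re X)+(\re X)F+\Pi(\re X) \preceq -\re H \preceq -2\tau I.$$
Thus $P=\re X/(2\tau)$ proves (ii).

For (iii), take $P$ from (\ref{class}), and let ${\cal L}(P) \preceq -I$ denote the left side of the last inequality there. For real $t$,
$${\cal F}(X^++tP)=t{\cal L}(P)-t^2PSP+w\bigl(D-(X^++tP)^2\bigr).$$
At $t=2w$ this is negative semidefinite. At $t=-s$, where $s=2\kappa^2w \le 1/(2\kappa^2)$, we have $\|X^+-sP\| \le \kappa$, so it is at least $(s-s^2\kappa^2-w\kappa^2)I \succeq 0$. Lemma \ref{comp} now gives
$$X^+-2\kappa^2wP \preceq X(z) \preceq X^++2wP,$$
which proves (iii).
\ep

\section{Accuracy and Cost of the Sampling Method}
\label{upper}

The method alternates two operations. One improves the accuracy of an estimator for a fixed equation. The other spends that accuracy to pass from the circle $|z|=r$ to the circle $|z|=\sqrt r$. We begin with the familiar way of reducing a failure probability.

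\begin{lemma}
\label{boost}
From an $\eps$-estimator of cost $T$, one obtains a symmetric matrix within $2n\eps$ of $X_i$, with probability at least $1-\beta$, at cost $O((T+n^2)\log(2/\beta))$.
\end{lemma}
\bp
Make an odd number $O(\log(2/\beta))$ of independent runs. By Hoeffding's inequality, most of them succeed with probability at least $1-\beta$. Take entrywise medians of the real and imaginary parts, using linear time selection.
\ep

Next we treat linear equations. Sampling single paths of the mode process is not enough, because mean square stability does not bound the variance of a quadratic cost. Splitting removes this difficulty. For a random matrix $V$, write $\|V\|_\rms=(\E\|V\|^2)^{1/2}$.

\begin{lemma}
\label{linear}
Let $K \ge \max\{2,n\}$. Let $F$ be a complex tuple with $\|F\| \le 2K^2$, and suppose that $F^*P+PF+\Pi(P) \preceq -\frac12I$ for some $0 \prec P \preceq KI$. Put $m=96K^6$ and $L=9Km^{3/2}$. Then the equation
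\be
\label{lin}
F^TE+EF+\Pi(E)+W=0
\ee
has a unique solution $E={\cal G}(W)$ for every $W$, and $\|{\cal G}(W)\| \le L\|W\|$.

Moreover, given $i$ and access to the matrices $F_j$, one can generate a random finite list of pairs $(j,V)$, called particles, such that:
\begin{itemize}
\item[(i)]{The expected number of particles is at most $m$, and each costs $K^{O(1)}$.}
\item[(ii)]{Suppose that each particle $(j,V)$ receives a random matrix $\hat W$ which, conditionally on the list, has mean $W_j$ and satisfies $\|\hat W\|_\rms \le \omega$. Then $\hat E=n\sum V^T\hat WV$ has mean ${\cal G}(W)_i$ and satisfies $\|\hat E\|_\rms \le L\omega$.}
\end{itemize}
\end{lemma}
\bp
Testing the hypothesis on an eigenvector of $P_j$ gives $P_j \succeq I/(8K^2)$. Let $\gamma=6K^2$ and
$$B_j=\sqrt{2\gamma}\,(\gamma I-F_j)^{-1}, \qquad C_j=(\gamma I+F_j)(\gamma I-F_j)^{-1}.$$
Then $\|B_j\| \le 1$, $\|C_j\| \le 2$, and $B_j^*B_j \succeq I/(6K^2)$. We also have the identity
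\be
\label{cayley}
C^TEC-E=B^T(F^TE+EF)B,
\ee
and the same identity with conjugate transposes.

At mode $j$, define a random pair $(J,M)$ as follows. With probability $1/2$ it is $(j,\sqrt2\,C_j)$. Otherwise, $J$ is drawn by a query at $j$, and $M=\sqrt{2d_j}\,B_j$. Thus $\|M\|^2 \le 8$. Put
$${\cal T}(E)_j=\E[M^TE_JM]=C_j^TE_jC_j+B_j^T\Pi_j(E)B_j.$$
By (\ref{cayley}), equation (\ref{lin}) is equivalent to $E={\cal T}(E)+B^TWB$, and
\be
\label{decay}
\E[M^*P_JM] \preceq P_j-\tfrac12B_j^*B_j \preceq \Bigl(1-\frac1{12K^3}\Bigr)P_j.
\ee

Consider a branching process with states $(j,U)$, where $\|U\|_F=1$. An individual in state $(j,U)$ draws $(J,M)$ at $j$ and computes $g=\|MU\|_F^2 \le 8$. With probability $g/8$ it has eight children, each in state $(J,MU/\sqrt g)$, which then evolve independently. Otherwise it has none.

The quantity ${\rm tr}(U^*P_jU)$ lies in $[1/(8K^2),K]$. By (\ref{decay}), its expected sum over a generation decreases at least by the factor $1-1/(12K^3)$ from each generation to the next. Hence, from any initial state, the size $\nu_k$ of generation $k$ and the total size $\nu$ satisfy
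$$\E\nu_k \le 8K^3\Bigl(1-\frac1{12K^3}\Bigr)^k, \qquad \E\nu \le m.$$
To bound $\E\nu^2$, classify ordered pairs of individuals by their last common ancestor. Given its state, an individual is the last common ancestor of at most $1+16m+56m^2 \le 81m^2$ pairs in expectation. Therefore $\E\nu^2 \le 81m^3$.

Start the process at $(i,I/\sqrt n)$. For any tuple $E$, the expected sum of $U^TE_jU$ over the children of an individual $(j_0,U_0)$ is $U_0^T{\cal T}(E)_{j_0}U_0$. So the expected sum of $nU^TE_jU$ over generation $k$ is ${\cal T}^k(E)_i$. In particular, $\|{\cal T}^k\|$ decays geometrically, and (\ref{lin}) has the unique solution $\sum_k{\cal T}^k(B^TWB)$, of norm at most $nm\|W\| \le L\|W\|$.

Take as particles the pairs $(j,B_jU)$. The assertion about the mean follows from the series just obtained. Minkowski's inequality, applied conditionally on the list, gives $\|\hat E\|_\rms \le n\omega(\E\nu^2)^{1/2} \le L\omega$.
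\ep

We can now show that a polynomially small initial error suffices for reaching any accuracy.

\begin{theorem}
\label{refine}
There is an absolute constant $a \ge 1$ with the following property. Let $X$ be a $K$-regular solution of (\ref{gen}), where $G_i$ and $H_i$ are available at cost $O(n^2)$. Given a $K^{-a}$-estimator for $X$ of cost $T \ge 1$, and $0<\eps<1$, one can construct an $\eps$-estimator for $X$ of cost at most $K^a\eps^{-2}\log(2/\eps)\,T$.
\end{theorem}
\bp
Take $m$ and $L$ from Lemma \ref{linear}, and put
$$p=\frac1{4m}, \qquad r=\frac{\sqrt p}{4KL^2}, \qquad \eta=\frac r{6K^2}.$$
All three are $K^{-O(1)}$.

\underline{Step 1}: Suppose first that we can look up the components of a fixed symmetric tuple $Y$ with $\|X-Y\| \le \eta$. Let $E=X-Y$ and $F=A-GY$. Since $\eta \le 1/(4K^2)$, (\ref{regular}) shows that $F$ satisfies the hypotheses of Lemma \ref{linear}. By (\ref{expand}),
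\be
\label{defect}
E={\cal G}({\cal F}(Y)-EGE), \qquad \|{\cal F}(Y)\| \le (4K^2+1)\eta+K\eta^2 \le 5K^2\eta.
\ee
Estimate ${\cal F}_j(Y)$ by replacing $\Pi_j(Y)$ with the average of $d_jY_J$ over $\lceil 4K^3\eta^{-2}\rceil$ queries at $j$. Since $\|Y_J\|_F^2 \le 4K^3$, this gives an unbiased estimate $\hat R_j$ with $\|\hat R_j\|_\rms \le 5K^2\eta+\eta \le r$.

Define random matrices $\hat E_i^{(l)}$ recursively, starting from $\hat E_i^{(0)}=0$. To generate $\hat E_i^{(l+1)}$, form the sum in Lemma \ref{linear}(ii), giving each particle $(j,V)$ an independently generated matrix
$$\hat W=\hat R_j-p^{-1}\xi\,\hat E'G_j\hat E''.$$
Here $\xi=1$ with probability $p$ and $\xi=0$ otherwise. The matrices $\hat E'$ and $\hat E''$ are independent copies of $\hat E_j^{(l)}$, generated only when $\xi=1$.

The numbers $v_l=\max_i\|\hat E_i^{(l)}\|_\rms$ satisfy
$$v_{l+1} \le L(r+p^{-1/2}Kv_l^2).$$
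By the choice of $r$, induction gives $v_l \le 2Lr \le 1$. The means satisfy $E^{(l+1)}={\cal G}({\cal F}(Y)-E^{(l)}GE^{(l)})$. Since $\|E\|, \|E^{(l)}\| \le 2Lr$, comparison with (\ref{defect}) yields
$$\|E^{(l+1)}-E\| \le 4KL^2r\,\|E^{(l)}-E\| \le \tfrac12\|E^{(l)}-E\|.$$
Hence the bias is at most $2^{-l}$. Let $c_l$ be the largest expected number of particles used for one $\hat E_i^{(l)}$, including all recursive calls. Then $c_{l+1} \le m(1+2pc_l)=m+c_l/2$, so $c_l \le 2m$ for every $l$.

Now take $l=\lceil \log_2(2/\eps)\rceil$ and $s=\lceil 48K\eps^{-2}\rceil$. Add to $Y_i$ the average of $s$ independent copies of $\hat E_i^{(l)}$, and return the symmetric part. By Chebyshev's inequality in the Frobenius norm, the error exceeds $\eps$ with probability at most $1/12$.

We abort, returning zero, if more than $24ms$ particles are generated. This also has probability at most $1/12$. We abort as well if a step is undefined, which can happen only when $\|X-Y\|>\eta$. The resulting procedure uses at most $t=K^{O(1)}\eps^{-2}$ queries, operations, and lookups, whatever $Y$ is. It succeeds with probability at least $5/6$ when $\|X-Y\| \le \eta$.

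\underline{Step 2}: We produce $Y$ on demand. Choose $a$ so large that $2K^{1-a} \le \eta$. When $Y_j$ is first requested, compute it from the given estimator by Lemma \ref{boost}, with $\beta=1/(12t)$, and store it in a balanced search tree.

For the analysis, we may regard all the $Y_j$ as drawn independently in advance. Call $Y_j$ bad if $\|Y_j-X_j\|>\eta$, and form $\bar Y$ by replacing each bad $Y_j$ with $X_j$. Conditionally on $\bar Y$, Step 1 applies to the run that uses $\bar Y$. The actual run agrees with that one unless it requests a bad matrix. Each newly requested matrix is bad with conditional probability at most $\beta$, so the two runs differ with probability at most $t\beta=1/12$.

The success probability is therefore at least $3/4$, and the cost is $O(t(T+n^2)\log t)$. Enlarging $a$ if necessary finishes the proof.
\ep

The second operation is polynomial interpolation in $z$.

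\begin{lemma}
\label{extra}
Let $X(z)$ be as in Theorem \ref{analytic}. Let $0<\tau,\eta<1$ and $0<r \le (1-\tau)^2$. Put $\lambda=\eta\tau/8$, and let $s$ be the least positive integer with $r^{s/2} \le \lambda$. Then $s \le 1+\tau^{-1}\log(1/\lambda)$.

Let $z_1,\ldots,z_s$ be the roots of $z^s=r^s$. If a matrix polynomial $V$ of degree less than $s$ satisfies $\|V(z_\mu)-X_i(z_\mu)\| \le \theta=\eta\lambda/(2s)$ for all $\mu$, then $\|V(z)-X_i(z)\| \le \eta$ for $|z|=\sqrt r$.
\end{lemma}
\bp
The bound on $s$ follows from $\lambda<r^{(s-1)/2} \le e^{-\tau(s-1)}$. Write $X_i(z)=\sum_k\Gamma_kz^k$, where $\|\Gamma_k\| \le 2$ by Lemma \ref{herg}. For $k<s$, the $k$th coefficient of $V$ is $\frac1s\sum_\mu z_\mu^{-k}V(z_\mu)$, while
$$\frac1s\sum_\mu z_\mu^{-k}X_i(z_\mu)=\sum_{j \ge 0}\Gamma_{k+js}r^{js}.$$
So that coefficient differs from $\Gamma_k$ by at most $\theta r^{-k}+2\lambda^2/(1-\lambda^2) \le \theta r^{-k}+2\lambda$. For $|z|=\sqrt r \le 1-\tau$, the total error, including the tail of the series, is at most
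$$s\theta r^{-(s-1)/2}+\frac{2\lambda}\tau+\frac{2r^{s/2}}\tau \le \frac\eta2+\frac{4\lambda}\tau=\eta,$$
as claimed.
\ep

The complete method can now be formulated.

\begin{algorithm}
\label{algo}
With $a$ from Theorem \ref{refine}, set
$$\tau=\kappa^{-a-4}/32, \qquad K=\tau^{-2}, \qquad \eta=K^{-a}.$$
Let $\ell$ be the least positive integer with $(1-\tau)^{2^\ell} \le \eta/4$, and let $r_k=(1-\tau)^{2^{\ell-k}}$ for $0 \le k \le \ell$. Define procedures ${\rm Est}_k(i,z)$, for $|z|=r_k$, as follows.
\begin{itemize}
\item[(i)]{${\rm Est}_0(i,z)$ returns $I$.}
\item[(ii)]{${\rm Est}_{k+1}(i,z)$ takes $s$, $\theta$, and $z_1,\ldots,z_s$ from Lemma \ref{extra} with $r=r_k$. For each $\mu$, it applies Theorem \ref{refine} to ${\rm Est}_k(\cdot,z_\mu)$, with target accuracy $\theta/(2n)$, and evaluates the result at $i$ by Lemma \ref{boost} with $\beta=1/(4s)$. It returns the value at $z$ of the polynomial of degree less than $s$ that interpolates these matrices.}
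\end{itemize}
Finally, apply Theorem \ref{refine} to equation (\ref{ccare}), with regularity parameter $\kappa$, initial estimator ${\rm Est}_\ell(\cdot,1-\tau)$, and target accuracy $\eps$.
\end{algorithm}

\begin{theorem}
\label{main}
There is an absolute constant $C$ such that, for all $\kappa \ge 2$, all $0<\eps<1$, and every CCARE in ${\cal C}(\kappa)$, Algorithm \ref{algo} is an $\eps$-estimator for $X^+$ of cost at most
$$\kappa^{C\log \kappa}\,\eps^{-2}\log(2/\eps).$$
Neither the algorithm nor this bound involves $N$.
\end{theorem}
\bp
We show by induction on $k$ that ${\rm Est}_k(\cdot,z)$ is an $\eta$-estimator for $X(z)$ whenever $|z|=r_k$. For $k=0$, Lemma \ref{herg} gives $\|X_i(z)-I\| \le 2r_0/(1-r_0) \le \eta$.

Suppose that the claim holds for some $k<\ell$. By Theorem \ref{analytic}(ii), each $X(z_\mu)$ is $K$-regular, so Theorem \ref{refine} applies. With probability at least $3/4$, all $s$ interpolated matrices have error at most $\theta$. Since $r_{k+1}=\sqrt{r_k}$, Lemma \ref{extra} proves the claim for $k+1$.

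Both $s$ and $1/\theta$ are $K^{O(1)}$, uniformly in $k$. Thus the costs satisfy $T_{k+1} \le K^{O(1)}T_k$, with $T_0=O(n^2)$. Also, $2^{\ell-1} \le \tau^{-1}\log(4/\eta)$, so $\ell=O(\log \kappa)$. As $K=\kappa^{O(1)}$, we obtain $T_\ell \le \kappa^{O(\log \kappa)}$.

At $z=1-\tau$ we have $w \le 8\tau=\kappa^{-a-4}/4$. Theorem \ref{analytic}(iii) gives $\|X(z)-X^+\| \le \kappa^{-a}/2$. Since $\eta \le \kappa^{-a}/2$, the procedure ${\rm Est}_\ell(\cdot,1-\tau)$ is a $\kappa^{-a}$-estimator for the $\kappa$-regular solution $X^+$. The final application of Theorem \ref{refine} is therefore valid and has the stated cost.
\ep

When the $Q_i$ are positive definite, an admissible $\kappa$ can be read off from any upper solution bound, such as those in \cite{Xu13}.

\begin{corollary}
\label{bound}
Suppose that (\ref{normal}) holds, that $Q_i \succeq \theta I$ for all $i$ with $\theta>0$, and that (\ref{ccare}) has a solution with $0 \preceq X_i \preceq uI$ for all $i$. Then (\ref{ccare}) belongs to ${\cal C}(\kappa)$ for $\kappa=\max\{2,n,u/\theta\}$, and Theorem \ref{main} applies with $X^+=X$.
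\end{corollary}
\bp
We have $\theta \le 1$ by (\ref{normal}), and $X \succ 0$ by Lemma \ref{comp}. Moreover, $(A-SX)^TX+X(A-SX)+\Pi(X)=-Q-XSX$. So (\ref{class}) holds with $P=X/\theta$.
\ep

For instance, if a plant has $N=2^b$ modes and $n$, $u$, $1/\theta$ are polynomial in $b$, then a fixed accuracy costs $b^{O(\log b)}$. A single sweep of (\ref{iter}) solves $2^b$ Riccati equations.

Without the quadratic term, no continuation is needed.

\begin{corollary}
\label{lyap}
On the equations in ${\cal C}(\kappa)$ with $S=0$, there is an $\eps$-estimator for $X^+$ of cost $\kappa^{O(1)}\eps^{-2}$.
\end{corollary}
\bp
Apply Lemma \ref{linear} with $K=\kappa$, $F=A$, and $W=Q$. Average $O(nL^2\eps^{-2})$ copies, and truncate the work as in Step 1 of Theorem \ref{refine}.
\ep

\section{Optimality of the Cost Bound}
\label{optimal}

We turn to Question 2. We first construct random trees that hide the signs of their roots, and then a CCARE whose solution reveals those signs. The auxiliary letters in this section are independent of those in Section \ref{upper}.

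Let $k \ge 4$ be a power of two, and let $q=k^2$. Let $\chi:\mathbb F_q \to \{\pm1\}$ be a nontrivial additive character of the field with $q$ elements. The matrix $\Omega$ with entries $\chi(ux+vy)/q$, indexed by $(u,v),(x,y) \in \mathbb F_q^2$, is orthogonal. Put ${\cal I}=\{1,2\}\times\mathbb F_q^2$ and $m=|{\cal I}|=2k^4$. The subspaces
$${\cal V}^\beta=\{(\phi,\beta\Omega\phi)\} \subset \mathbb R^{\cal I}, \qquad \beta=\pm1,$$
are orthogonal to each other.

A {\it key} $(s,e) \in \mathbb F_q^2$ assigns to each position in $\cal I$ a label,
$$\lambda(1,x,y)=y+sx, \qquad \lambda(2,u,v)=u+sv+e.$$
Given a key, a function $g:\mathbb F_q \to \{\pm1\}$, and a sign $b$, define $\sigma \in \{\pm1\}^{\cal I}$ by
\be
\label{sigma}
\sigma(1,x,y)=g(\lambda)\chi(x(\lambda+e)), \qquad \sigma(2,u,v)=b\,g(\lambda)\chi(v\lambda),
\ee
where $\lambda$ is the label of the position concerned. This is a variant of the Maiorana--McFarland construction used in \cite{GirSer25}.

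\begin{lemma}
\label{bent}
The vector $\sigma$ belongs to ${\cal V}^b$. For a uniformly random key, two distinct positions have the same label with probability at most $1/q$.
\end{lemma}
\bp
Substitute $t=y+sx$ and use characteristic two. The entry $(u,v)$ of $\Omega\,\sigma(1,\cdot)$ is
$$\frac1q\sum_tg(t)\chi(vt)\sum_x\chi\bigl(x(t+e+u+sv)\bigr)=g(t_0)\chi(vt_0),$$
where $t_0=u+sv+e$. This proves the first claim. Two distinct positions in the same half share a label for at most one $s$. Two positions in different halves do so for exactly one $e$, given $s$.
\ep

Consider a forest of complete trees of height $h \ge 1$, in which the children of each internal node are indexed by $\cal I$. The roots receive independent signs, equal to $+1$ with probability $p$. Every internal node independently chooses a uniform key and a uniform function $g$. Its children then receive the signs (\ref{sigma}), with $b$ equal to its own sign.

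\begin{lemma}
\label{forest}
Let $0<\alpha \le 1/4$. Suppose that a randomized algorithm adaptively reads at most $t$ leaf signs and distinguishes $p=\frac12+\alpha$ from $p=\frac12-\alpha$, with success probability at least $2/3$ in each case. Then $t \ge (k/3)^h/(72\alpha^2)$, whatever the number of trees.
\end{lemma}
\bp
Condition on the random choices of the algorithm. We give it extra information as follows. Reading an unrevealed leaf {\it opens} that leaf. Opening a node {\it reveals} all nodes of its subtree, including itself, together with their signs, keys, and functions. When a node is opened, its parent is opened too in either of two cases: the node is the $k$th opened child of that parent, or it has the same label as a previously opened child. This rule is applied repeatedly up the tree.

Consider the transcript after some reads. For an unrevealed internal node $u$, let ${\cal O}(u)$ be its set of opened children. The transcript occurs exactly when the revealed data have their recorded values and the key of each such $u$ gives distinct labels to ${\cal O}(u)$.

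Fix such keys and the signs of the unrevealed roots. Average over the functions $g$ at the unrevealed nodes, in order of increasing height. At $u$, the labels are distinct, so the recorded signs on ${\cal O}(u)$ have probability $2^{-|{\cal O}(u)|}$. This does not depend on the sign or the key of $u$, and so the averaging can proceed upward. We draw two conclusions.
\begin{itemize}
\item[(a)]{Given the transcript, the unrevealed keys and root signs are independent. Each key is uniform among those that separate ${\cal O}(u)$, and each root sign has its original distribution.}
\item[(b)]{The probability of the transcript depends on $p$ only through the product of the probabilities of the signs of the opened roots.}
\end{itemize}

Which ancestors the next read opens is determined by their keys. Whether the child of $u$ on this path is opened depends only on keys below $u$. Given that it is opened, (a) and Lemma \ref{bent} bound the probability of a repeated label at $u$ by
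$$\frac{k/q}{1-\binom k2/q} \le \frac2k.$$
Let $\nu_j$ count the nodes opened at height $j$. At most $\nu_j/k$ nodes at height $j+1$ are opened by their $k$th child. Consequently $\E\nu_{j+1} \le (3/k)\E\nu_j$, and $\E\nu_h \le (3/k)^ht$.

By (a), whether a read opens a root is independent of the sign of that root, given the past. Together with (b), this shows that the Kullback--Leibler divergence between the two laws of the transcript is
$$\E\nu_h\cdot2\alpha\log\frac{1+2\alpha}{1-2\alpha} \le 16\alpha^2(3/k)^ht.$$
The bound persists when the random choices of the algorithm are included in the transcript. The total variation distance is at least $1/3$, so by Pinsker's inequality the divergence is at least $2/9$. The claim follows.
\ep

\begin{theorem}
\label{lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n_0 \le n \le \kappa$ and $0<\eps<1$. Suppose that an algorithm is an $\eps$-estimator for $X^+$ on every equation in ${\cal C}(\kappa)$ of order at most $n$. Then, in the worst case, it makes at least
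$$\kappa^{c\log n}\,\eps^{-2}$$
queries. This holds even if $N$, $A_i$, $S_i$, and $\delta_{i,j}$ are all known in advance. In particular, $\kappa^{c\log\kappa}\eps^{-2}$ queries are necessary on ${\cal C}(\kappa)$ when $\kappa \ge n_0$.
\end{theorem}
\bp
\underline{Construction}: Take a forest of $R$ trees as above. We work in $\mathbb R\oplus\mathbb R^{\cal I}$, with basis $e_0$ and $e_c$ for $c \in {\cal I}$, and we postpone the normalization (\ref{normal}). Let $J_\beta$ be the orthogonal projection onto ${\cal V}^\beta$, and put
$$\Lambda=4^h(2mh+11), \qquad L=10m\Lambda.$$
There are four kinds of modes. In each case, $\beta$ ranges over $\pm1$.
\begin{itemize}
\item{For a leaf $v$, the mode $(v,\beta)$ has $A=-I$ and $S=0$. It has $Q=I$ if $\beta$ is the sign of $v$, and $Q=\Lambda I$ otherwise. It is coupled in both directions, with weight $1$, to a private twin with the same coefficients. Both have solution $X=Q$.}
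\item{For a nonroot node $v$ in position $c$, let $f=e_0+\beta e_c$ and $\Theta=e_0f^T$. The link mode $(v,\beta)'$ has $A=-\frac12I-L(I-\Theta)$, $S=0$, and $Q=I$. It is coupled to $(v,\beta)$ with weight $1$.}
\item{For an internal node $u$, the mode $(u,\beta)$ has $A=-\frac12I$, $S=LJ_\beta$, and $Q=I$. It is coupled, with weight $1/(4m)$ each, to the $2m$ links of the children of $u$.}
\item{The top mode has $A=-\frac12I$, $S=0$, and $Q=I$. It is coupled with weight $1/R$ to $(v,-1)$ for each root $v$.}
\end{itemize}
Solving upward from the leaves gives a positive semidefinite solution, since every $A$ is stable. Any query can be answered by reading at most one leaf sign.

Write $y_v^\beta=e_0^TX_{(v,\beta)}e_0$. We claim that a node $v$ of height $j$ and sign $b$ satisfies
\be
\label{claim}
\|X_{(v,\pm1)}\| \le \Lambda+3j, \qquad y_v^{b} \le 1+2mj, \qquad y_v^{-b} \ge 4^{-j}\Lambda.
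\ee

\underline{Proof of (\ref{claim})}: The case $j=0$ is clear. Assume the claim at a height $j<h$, and note that $3h+1 \le \Lambda$.

For a link $(v,\beta)'$ with $v$ of height $j$, put $W=X_{(v,\beta)}+I$ and $\Theta'=I-\Theta$. The matrices $\Theta$ and $\Theta'$ are complementary projections of norm $\sqrt2$. The Lyapunov equation of the link has the solution
$$\Theta^TW\Theta+\frac{\Theta^TW\Theta'+\Theta'^TW\Theta}{L+1}+\frac{\Theta'^TW\Theta'}{2L+1}.$$
Therefore
\be
\label{link}
\|X_{(v,\beta)'}-(y_v^\beta+1)ff^T\| \le 5\|W\|/L \le 1.
\ee

Now let $u$ have height $j+1$ and sign $b$, and let its children $v_c$ have signs $\sigma_c$. The equation of mode $(u,\beta)$ is
\be
\label{node}
X+LXJ_\beta X=W,
\ee
where $W$ now denotes $I$ plus the weighted sum of the link solutions. By (\ref{link}), $W_0+\frac12I \preceq W \preceq W_0+\frac32I$, where
$$W_0=\frac1{4m}\sum_{c \in {\cal I}}\ \sum_{\gamma=\pm1}(y_{v_c}^\gamma+1)(e_0+\gamma e_c)(e_0+\gamma e_c)^T.$$
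Since $\|W_0\| \le \Lambda+3j+1$ and $0 \preceq X \preceq W$, the first bound in (\ref{claim}) follows.

Suppose that $\beta=b$. Then $J_\beta\sigma=\sigma$ by Lemma \ref{bent}. Equation (\ref{node}) gives $\|J_\beta X\|^2 \le 2\Lambda/L$, whence $|\sigma^TXe_0| \le 1/2$. Thus
$$y_u^b \le (e_0+\sigma)^TW(e_0+\sigma)+1 \le \frac1m\sum_c(y_{v_c}^{\sigma_c}+1)+\frac32(m+1)+1 \le 1+2m(j+1).$$

Suppose next that $\beta=-b$. Define a symmetric matrix $Z$ by
$$x^TZx=\min_{\psi \in {\cal V}^\beta}(x+\psi)^TW(x+\psi).$$
Then $Z \preceq W$ and $J_\beta Z=0$. Lemma \ref{comp}, applied to the single equation (\ref{node}), gives $Z \preceq X$. Keep only the terms $\gamma=-\sigma_c$ in $W_0$. Since $\sigma$ is orthogonal to ${\cal V}^{-b}$, we obtain
$$y_u^{-b} \ge \frac{4^{-j}\Lambda}{4m}\min_{\psi \in {\cal V}^{-b}}\sum_c(1-\sigma_c\psi_c)^2=\frac{4^{-j}\Lambda}{4m}\min_{\psi \in {\cal V}^{-b}}\|\sigma-\psi\|^2=4^{-j-1}\Lambda.$$
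This proves (\ref{claim}).

\underline{Conditioning}: By (\ref{claim}) and (\ref{link}), every component of the solution has norm at most $5\Lambda$. Divide the equation by $2L$. Then (\ref{normal}) holds, and all $Q_i \succeq I/(2L)$. By Corollary \ref{bound}, the equation belongs to ${\cal C}(\kappa)$ whenever $\kappa \ge 10L\Lambda$. As $\Lambda \le 3m8^h$, it suffices that
\be
\label{size}
\kappa \ge 7200\,k^{12}\,64^h.
\ee

\underline{Counting queries}: At the top mode, $e_0^TXe_0=1+R^{-1}\sum_vy_v^{-1}$, where the sum is over the roots and the superscript is the index $\beta=-1$. The summands are bounded, independent, and identically distributed. Their conditional laws, given the root sign, do not depend on $p$. By (\ref{claim}), the two conditional means differ by at least $10$.

Take $\alpha=\eps/4$. The means of $e_0^TXe_0$ for $p=\frac12\pm\alpha$ then differ by at least $5\eps$. For large $R$, this entry is within $\eps$ of its mean with probability at least $11/12$. An $\eps$-estimator thus determines $p$ with probability at least $2/3$. By Lemma \ref{forest}, it needs at least $(k/3)^h/(5\eps^2)$ queries.

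Finally, let $k$ be the largest power of two with $k^{36} \le n$, and let $h=\lfloor(\log_2\kappa)/18\rfloor$. If $n_0$ is large enough, then $k \ge 4$, $h \ge 1$, the order $m+1$ is at most $n$, and (\ref{size}) holds. Moreover, $(k/3)^h/5 \ge \kappa^{c\log n}$ for an absolute $c>0$.
\ep

Theorems \ref{main} and \ref{lower} answer Question 2. In view of Corollary \ref{lyap}, the superpolynomial growth is caused by the quadratic term. The following elementary example shows that randomization is also essential.

\begin{example}
\label{det}
{\rm Let $n=1$ and $S=0$, and arrange the modes in a binary tree of height $h=\lfloor\kappa\rfloor-1$. Each internal mode has $A=-1/2$ and $Q=0$, and is coupled to each child with weight $1/2$. Each leaf has $A=-1$, $Q \in \{0,1\}$, and a twin as above. Then (\ref{class}) holds with $P=j+1$ at height $j$, and the solution at the root is the average of the leaf values of $Q$. A deterministic method that guarantees an error below $1/4$ must read more than half of these values, even when it knows the graph. It therefore inspects more than $2^{\lfloor\kappa\rfloor-2}$ modes. This applies in particular to the regular and accelerated Riccati iteration methods restricted to a neighborhood of the root.}
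\end{example}

\section{Concluding Remarks}
\label{concl}

When the mode process can be simulated, the number of modes need not enter the cost of computing a component of the stabilizing solution. On ${\cal C}(\kappa)$, for large $\kappa$, the optimal cost is $\kappa^{\Theta(\log\kappa)}\eps^{-2}$ up to a factor $\log(2/\eps)$. The monotone convergence theory of \cite{RajXu17} enters through Theorem \ref{analytic}: convergence for real parameters forces convergence on a complex disk, where the distance to the boundary can be roughly halved at each level.

Our results concern complexity. The exponents in the proofs are large, we have made no attempt to optimize them, and we make no claim about the practical performance of Algorithm \ref{algo}. Rounding errors have not been analyzed. Also, unlike the Riccati iteration method, the algorithm cannot determine whether the CCARE has a solution. No method with cost independent of $N$ can do so, since one unstabilizable mode, reached with arbitrarily small probability, may destroy solvability.

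The main question left open is the cost for a fixed order $n$. Theorem \ref{lower} shows that the degree of any polynomial bound in $\kappa$ would have to grow at least like $\log n$. The lower bounds for Boolean trees in \cite{ZhaKimHas11} suggest that there may be no polynomial bound even for small $n$, but we have not proved this.

\begin{thebibliography}{99}

\bibitem{Aar10}
S. Aaronson, BQP and the polynomial hierarchy, Proceedings of the 42nd ACM Symposium on Theory of Computing (2010) 141--150.

\bibitem{Bec23}
C. Beck, A. Jentzen, K. Kleinberg, T. Kruse, Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems, arXiv:2303.03390, 2023.

\bibitem{BerVaz97}
E. Bernstein, U. Vazirani, Quantum complexity theory, SIAM Journal on Computing 26 (1997) 1411--1473.

\bibitem{CosVal04}
E. Costa, J. do Val, An algorithm for solving a perturbed algebraic Riccati equation, European Journal of Control 10 (2004) 576--580.

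\bibitem{CosFraTod13}
O. Costa, M. Fragoso, M. Todorov, Continuous-Time Markov Jump Linear Systems, Springer-Verlag, Berlin, 2013.

\bibitem{DamHin01}
T. Damm, D. Hinrichsen, Newton's method for a rational matrix equation occurring in stochastic control, Linear Algebra and Its Applications 332/334 (2001) 81--109.

\bibitem{DemTow19}
L. Demanet, A. Townsend, Stable extrapolation of analytic functions, Foundations of Computational Mathematics 19 (2019) 297--331.

\bibitem{GirSer25}
U. Girish, R. Servedio, Forrelation is extremally hard, arXiv:2508.02514, 2025.

\bibitem{Gri19}
J.-B. Grill, O. Darwiche Domingues, P. M\'enard, R. Munos, M. Valko, Planning in entropy-regularized Markov decision processes and games, Advances in Neural Information Processing Systems 32 (2019).

\bibitem{Guo13}
C. Guo, Iterative methods for a linearly perturbed algebraic matrix Riccati equation arising in stochastic control, Numerical Functional Analysis and Optimization 34 (2013) 516--529.

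\bibitem{HenTanTou14}
P. Henry-Labord\`ere, X. Tan, N. Touzi, A numerical algorithm for a class of BSDEs via the branching process, Stochastic Processes and Their Applications 124 (2014) 1112--1140.

\bibitem{HuaKuoLiLin24}
T.-M. Huang, Y.-C. Kuo, R.-C. Li, W.-W. Lin, Numerical solutions for stochastic continuous-time algebraic Riccati equations, arXiv:2401.11774, 2024.

\bibitem{Iva08}
I. Ivanov, On some iterations for optimal control of jump linear equations, Nonlinear Analysis 69 (2008) 4012--4024.

\bibitem{KahHar51}
H. Kahn, T. Harris, Estimation of particle transmission by random sampling, National Bureau of Standards Applied Mathematics Series 12 (1951) 27--30.

\bibitem{KeaManNg02}
M. Kearns, Y. Mansour, A. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, Machine Learning 49 (2002) 193--208.

\bibitem{LanRod95}
P. Lancaster, L. Rodman, Algebraic Riccati Equations, Oxford University Press, Oxford, 1995.

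\bibitem{RajXu17}
P. Rajasingam, J. Xu, On the convergence of the accelerated Riccati iteration method, arXiv:1705.07748, 2017.

\bibitem{ReiSpa12}
B. Reichardt, R. \v{S}palek, Span-program-based quantum algorithm for evaluating formulas, Theory of Computing 8 (2012) 291--319.

\bibitem{SenHuKuh26}
B. \c{S}en, Y. Hu, D. Kuhn, Multistage conditional compositional optimization, arXiv:2604.14075, 2026.

\bibitem{Sou26}
J. Sousa-Pinto, Rake-compress Riccati recursions for parallel scenario-tree model predictive control, arXiv:2608.01332, 2026.

\bibitem{Xu13}
J. Xu, Unified, improved matrix upper bound on the solution of the continuous coupled algebraic Riccati equation, Journal of the Franklin Institute 350 (2013) 1634--1648.

\bibitem{ZhaKimHas11}
B. Zhan, S. Kimmel, A. Hassidim, Super-polynomial quantum speed-ups for Boolean evaluation trees with hidden structure, arXiv:1101.0796, 2011.

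\end{thebibliography}
\end{document}
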